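# A Short Proof of the Sample Complexity Bound for Learning Bayesian Networks with Type II Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenner and Sontag introduced a score for Bayesian network structures that rewards each absent edge according to the Type II error of an independence test. They proved that, with polynomially many samples, its maximizer has no false edges and can represent a distribution close to the generating one. We give a short, self-contained proof from two elementary estimates: Chernoff's bound written in square-root coordinates, and Markov's inequality for likelihood ratios. The proof also lowers the dependence of the false-edge bound on the number of variables from quadratic to nearly linear. It applies to all finite alphabets, an extension that Brenner and Sontag conjectured.

## 1. Introduction

A Bayesian network describes the joint distribution $P$ of discrete variables $(X_v)_{v\in V}$, $|V|=n$, by a directed acyclic graph (DAG) $G$ over which $P$ **factors**:
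$$P(x)=\prod_{v\in V}P(x_v\mid x_{\mathrm{Pa}_G(v)}).$$
The graph is a **perfect map** for $P$ if it implies exactly the conditional independences that hold in $P$. In structure learning we observe a sequence $\omega$ of $N$ independent samples from $P$ and look for $G$ in the class $\mathcal G^d$ of DAGs with in-degree at most $d$.

We consider two ways in which a candidate $G'\in\mathcal G^d$ can be wrong. It is **$\zeta$-distant** if every $Q$ that factors over $G'$ has Kullback–Leibler divergence $D(P\|Q)\ge\zeta$. It has a **false edge** if it joins two vertices that are not adjacent in $G$.

Learning methods usually either maximize a penalized likelihood or test for conditional independence. The SparsityBoost score of Brenner and Sontag [BS13, BS15] combines the two.

### 1.1. The objective function and its sparsity boost

The score of a candidate is
$$S_\eta(G')=\mathrm{LL}(G')-\kappa|G'|\log N+\sum_{AB\notin G'}b_{AB}.\tag{1}$$
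Here $\mathrm{LL}(G')$ is the maximized log-likelihood, $|G'|$ is the number of parameters, and $\kappa\ge0$ is a constant. The sum runs over the unordered pairs that are not adjacent in $G'$. The **sparsity boost** $b_{AB}$, defined in Section 2.1, is large when some conditioning set makes $A$ and $B$ look much less dependent than a reference pair with mutual information $\eta$.

### 1.2. Description of results

Let $\epsilon$ be the minimum edge strength of $G$. Let $1/m$ and $1/\hat m$ be the least probabilities of the conditioning events used for edges and for non-edges, respectively (Section 2.1). The main theorem of Brenner and Sontag is the following ([BS15, Theorem 7(a),(c)]; [BS13, Theorem 1]).

> Let the variables be binary, and let $G\in\mathcal G^d$ be a perfect map for $P$. Fix $d$, $\kappa$ and the ratio $\eta/\epsilon\in(0,1)$. With probability at least $1-\delta$, the score of $G$ exceeds that of
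>
> (a) every $\zeta$-distant $G'\in\mathcal G^d$, once $N$ passes a threshold in $\tilde O\big(\max\big(\frac{m\log n}{\epsilon^2},\frac{n^2}{\zeta^2}\big)\log\frac1\delta\big)$;
>
> (b) every $G'\in\mathcal G^d$ with a false edge, once $N$ passes a threshold in $\tilde O\big(\max\big(\frac{m}{\epsilon^2},\frac{n^2\hat m^2}{\epsilon^2}\big)\log\frac1\delta\big)$.

Here $\tilde O(g)$ means $O(g\log^j g)$ for some $j$. We prove this theorem with explicit thresholds, for any finite alphabet, and with $n\hat m$ in place of $n^2\hat m^2$ (Theorem 1 and Corollary 1).

The main simplification is in part (b), where the boost that a competitor forfeits at a false edge must exceed the likelihood that it gains. The original proof bounds this gain by roughly $n\sqrt N$. A direct concentration argument gives a boost of order $N\eta^2/\hat m$, and hence only a sample size of order $\epsilon^{-4}$. Reaching $\epsilon^{-2}$ then takes a second analysis, through Sanov's theorem, information projections and Taylor expansions. But the likelihood gain is in fact only $n$ times a logarithm, as Markov's inequality shows (Lemma 3). The direct estimate of the boost is therefore enough, and the second analysis is not needed.

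The other simplification is to measure sampling error by $|\sqrt{\hat p}-\sqrt p|$. In this coordinate $p\log p$ is Lipschitz, and conditioning costs one line. A single event then controls the entropies, the conditional mutual informations and the subsample sizes together. This replaces the Lambert $W$ estimates, the data-fragmentation lemmas and the auxiliary parameters of [BS15].

**Relation to results in the literature.** The splitting of the score difference into likelihood, penalty, true edges and false edges is due to Brenner and Sontag. Like them, we use Höffgen's idea [Höf93] of controlling all likelihoods through low-order marginals. Our tools are classical. The square-root form of the binomial tail bound is Okamoto's [Oka59]. That entropy is Lipschitz in square-root coordinates appears in [HLW06, proof of Lemma III.2]. Lemma 3 applies the no-hypercompression inequality of minimum description length theory [BC91, Grü07].

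## 2. Finite Sample Complexity of the Score

### 2.1. Notation and preliminaries

Logarithms are natural, and $\phi(x)=x\log x$ with $\phi(0)=0$. Assume that $n\ge2$, $d\ge1$, $\delta\in(0,1)$, and that each variable takes at most $r\ge2$ values. We write $\hat P$ for the empirical distribution of $\omega$, and $Q(\omega)$ for the probability of $\omega$ under independent sampling from $Q$. Set
$$K=r^{d+1},\qquad J=r^2+2r,\qquad c=64J^2,\qquad \ell=\log\frac{4(nr)^{d+2}}{\delta}.$$
Note that $e^\ell\ge4J$. A graph in $\mathcal G^d$ has at most $nd$ edges and at most $nK$ parameters.

**Mutual information and $\beta$-values.** A *table* $q$ is a joint distribution of two variables with at most $r$ values each. Its mutual information is a signed sum of at most $J$ terms:
$$\tau(q)=\sum_{i,j}\phi(q_{ij})-\sum_i\phi(q_{i\cdot})-\sum_j\phi(q_{\cdot j})\ \in[0,\log r].\tag{2}$$
Let $p^\eta$ be any table with $\tau(p^\eta)=\eta>0$. (In [BS15] it is binary with uniform marginals.) If $\hat q$ is the empirical table of $k$ independent samples from $p^\eta$, put
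$$\beta_k(\gamma)=\Pr\{\tau(\hat q)\le\gamma\}.$$
This is positive for $\gamma\ge0$, because a constant sample has $\tau(\hat q)=0$.

**Separating sets and boosts.** For each pair $AB$, fix a nonempty family $\mathcal S_{AB}$ of subsets of $V\setminus\{A,B\}$, each of size at most $d$. As in the theorem being proved, the family does not depend on the candidate graph. The standard choice is all such subsets. For an assignment $s$ to $S\in\mathcal S_{AB}$, define
$$b(A,B\mid s)=-\log\beta_k\big(\tau(\hat P(A,B\mid s))\big),\qquad b_{AB}=\max_{S\in\mathcal S_{AB}}\ \min_s\ b(A,B\mid s)\ \ge0.$$
The index $k$ may be either $N$ or the subsample size $N\hat P(s)$. Both occur in [BS15], and we use only that $k\ge N\hat P(s)$. If $s$ is never observed, $b(A,B\mid s)$ may be given any nonnegative real value.

**Edge strength.** We assume that $P$ factors over $G\in\mathcal G^d$, and that $\epsilon>0$ and $m,\hat m\ge1$ satisfy two conditions.

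- **(H1)** For every edge $AB$ of $G$ and every $S\in\mathcal S_{AB}$, some assignment $s$ has $P(s)\ge1/m$ and $\tau(P(A,B\mid s))\ge\epsilon$.
- **(H2)** For every non-edge $AB$ of $G$, there is an $S\in\mathcal S_{AB}$ all of whose assignments $s$ have $P(s)\ge1/\hat m$ and $\tau(P(A,B\mid s))=0$.

The parameters of [BS15] satisfy these conditions by definition. There, $\epsilon=\min_{AB\in G}\min_S\max_s\tau(P(A,B\mid s))$, the number $m$ is the largest value of $1/P(s)$ over the same range, and $\hat m$ is the best constant in (H2). We make no further use of the perfect-map assumption.

**Likelihood and error tolerance.** For a distribution $Q$, let
$$p_{G',Q}(x)=\prod_v Q(x_v\mid x_{\mathrm{Pa}_{G'}(v)}),$$
where conditionals on null events are taken to be uniform. By Gibbs' inequality applied to each factor, $p_{G',Q}$ maximizes $\mathbb E_Q\log Q'$ among the $Q'$ that factor over $G'$. The maximum is
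$$\Phi_{G'}(Q)=\sum_v\big[H_Q(X_{\mathrm{Pa}_{G'}(v)})-H_Q(X_v,X_{\mathrm{Pa}_{G'}(v)})\big],\tag{3}$$
where $H_Q$ is entropy. Since $P$ factors over $G$, we obtain
$$\mathrm{LL}(G')=\log p_{G',\hat P}(\omega)=N\Phi_{G'}(\hat P),\qquad D(P\|p_{G',P})=\Phi_G(P)-\Phi_{G'}(P).\tag{4}$$
The graph $G'$ is $\zeta$-distant exactly when the last quantity is at least $\zeta$.

### 2.2. Concentration of entropy terms and mutual information

We use Chernoff's bound [Che52] in its standard form. Let $\hat p$ be the frequency of success in $k$ independent trials with success probability $p\in(0,1)$. Then $\Pr\{\hat p\ge a\}$ for $a\in[p,1]$, and $\Pr\{\hat p\le a\}$ for $a\in[0,p]$, are at most $e^{-kD(a\|p)}$, where $D(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$.

**Lemma 1.**

(a) *For $x,y\in[0,1]$, we have $|\phi(x)-\phi(y)|\le2|\sqrt x-\sqrt y|$.*

(b) *For $p\in[0,1]$ and $u>0$, we have $\Pr\{|\sqrt{\hat p}-\sqrt p|\ge u\}\le2e^{-ku^2}$.*

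*Proof.* (a) The derivative of $z\mapsto\phi(z^2)$ is $2z+4z\log z$, which lies in $[-4/e,2]$ for $0<z\le1$.

(b) The cases $p=0,1$ are trivial. Otherwise, $\log z\le z-1$ gives
$$a\log\frac ap=-2a\log\sqrt{\frac pa}\ge2a-2\sqrt{ap},\qquad (1-a)\log\frac{1-a}{1-p}\ge p-a.$$
Hence $D(a\|p)\ge(\sqrt a-\sqrt p)^2$, including at $a=0,1$ by continuity. Apply Chernoff's bound with $\sqrt a=\sqrt p\pm u$. If this number is outside $[0,1]$, the corresponding tail is empty. ∎

**Lemma 2.** *For $t>0$, both $\beta_k(\eta-t)$ and $1-\beta_k(\eta+t)$ are at most $2Je^{-kt^2/(4J^2)}$.*

*Proof.* Both are at most $\Pr\{|\tau(\hat q)-\tau(p^\eta)|\ge t\}$. On this event, one of the terms in (2) deviates by at least $t/J$. By Lemma 1(a), the square root of the corresponding frequency deviates by at least $t/(2J)$. Apply Lemma 1(b) and a union bound. ∎

Call an event a *cell* if it fixes the values of at most $d+2$ variables. Apart from the whole space, whose frequency is exact, there are at most $(nr)^{d+2}$ cells. By Lemma 1(b) and the choice of $\ell$, the event
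$$\mathcal E_1:\qquad \Big|\sqrt{\hat P(C)}-\sqrt{P(C)}\Big|\le u:=\sqrt{\ell/N}\quad\text{for every cell }C$$
has probability at least $1-\delta/2$.

### 2.3. Statement of the finite sample complexity

**Theorem 1.** *Let $P$ factor over $G\in\mathcal G^d$ and satisfy (H1) and (H2). Let $0<\eta<\epsilon$, and put*
$$\Delta=\epsilon-\eta,\qquad R=(\kappa+1)nK\log(N+1)+n\ell.$$
*Suppose that $N\ge cm\ell/\Delta^2$. Then, with probability at least $1-\delta$, the following hold for all $\zeta>0$ and all integers $L\ge1$.*

(a) *If $N\ge256\,n^2K^2\ell/\zeta^2$ and $N>2R/\zeta$, then $S_\eta(G)>S_\eta(G')$ for every $\zeta$-distant $G'\in\mathcal G^d$.*

(b) *If $N\ge c\,\hat m\,(\ell+R/L)/\eta^2$, then $S_\eta(G)>S_\eta(G')$ for every $G'\in\mathcal G^d$ with at least $L$ false edges.*

**Corollary 1.** *Assume in addition that $\epsilon\le1$. There is a constant $C_0$, depending only on $d,r,\kappa$, such that all the conditions on $N$ for part (a) hold when*
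$$N\ge C_0\Big(\frac m{\Delta^2}+\frac{n^2}{\zeta^2}\Big)\log\frac n\delta,\tag{5}$$
*and all those for part (b), with $L=1$, hold when*
$$N\ge C_0\Big(\frac m{\Delta^2}\log\frac n\delta+\frac{n\hat m}{\eta^2}\log\frac{n\hat m}{\eta\delta}\Big).\tag{6}$$
*If both hold, then with probability at least $1-\delta$, every maximizer $\hat G$ of the score on $\mathcal G^d$ has no false edges and satisfies $D(P\|p_{\hat G,P})<\zeta$.*

*Proof.* We have $\ell=O(\log(n/\delta))$. For $a>0$ we also have $\log(N+1)\le\log(2a)+(N+1)/(2a)$. Therefore
$$N>2a\log(2a)+2a'+1\quad\text{implies}\quad N>a\log(N+1)+a'.$$
For (a), take $a=2(\kappa+1)nK/\zeta$ and $a'=2n\ell/\zeta$, and note that $2a\log(2a)\le4a^2$ and $a'\le(1+n^2/\zeta^2)\ell$. For (b), take $a=c(\kappa+1)nK\hat m/\eta^2$ and $a'=c(n+1)\hat m\ell/\eta^2$. ∎

Binary edge strengths are at most $\log2$. When $\eta/\epsilon$ is fixed, both $\eta$ and $\Delta$ are constant multiples of $\epsilon$. Thus (5) and (6) imply the theorem quoted in Section 1.2. The case $n=2$, $m=\hat m=1$, $\zeta=\epsilon$ gives the two-node bound $\tilde O(\epsilon^{-2}\log\frac1\delta)$ of [BS15, Theorem 4].

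### 2.4. The boost for a single pair of variables

One statement covers both the dependent and the independent case.

**Proposition 1.** *Assume $\mathcal E_1$. Let $s$ be an assignment to $S\in\mathcal S_{AB}$ with $P(s)\ge1/\mu>0$, and write $\tau_s=\tau(P(A,B\mid s))$. Suppose that*
$$0<t\le|\tau_s-\eta|\qquad\text{and}\qquad x:=\frac{Nt^2}{c\mu}\ge\ell.$$
*If $\tau_s>\eta$, then $b(A,B\mid s)\le\log2$. If $\tau_s<\eta$, then $b(A,B\mid s)>x-\ell$.*

*Proof.* The condition $x\ge\ell$ says that $u\sqrt\mu\le t/(8J)$. This is at most $1/2$, because $t\le\log r$. Hence $\sqrt{\hat P(s)}\ge1/\sqrt\mu-u\ge1/(2\sqrt\mu)$.

Let $C$ be an event fixing the value of $A$, of $B$, or of both. Put $y=\sqrt{P(C,s)}$ and $z=\sqrt{P(s)}$, and let $\hat y\le\hat z$ be their empirical versions. Both events involved are cells, so
$$\Big|\frac{\hat y}{\hat z}-\frac yz\Big|=\frac1z\,\Big|\frac{\hat y}{\hat z}(z-\hat z)+(\hat y-y)\Big|\le2u\sqrt\mu\le\frac t{4J}.$$
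The left side is $|\sqrt{\hat P(C\mid s)}-\sqrt{P(C\mid s)}|$. Write $\hat\tau_s=\tau(\hat P(A,B\mid s))$. Our bound on $\hat P(s)$, together with (2) and Lemma 1(a), gives
$$k\ge\frac N{4\mu},\qquad|\hat\tau_s-\tau_s|\le\frac t2.\tag{7}$$

Thus $\hat\tau_s$ lies on the same side of $\eta$ as $\tau_s$, at distance at least $t/2$ from $\eta$. Lemma 2 bounds $1-\beta_k(\hat\tau_s)$ in the first case, and $\beta_k(\hat\tau_s)$ in the second, by
$$2Je^{-kt^2/(16J^2)}\le2Je^{-x}\le\tfrac12e^{\ell-x}\le\tfrac12.$$
Both claims follow. ∎

### 2.5. Proof in the case of $n$ variables

#### 2.5.1. The log-likelihood gain of a competitor

**Lemma 3.** *Let $M=n^{nd}(N+1)^{nK}$. The event*
$$\mathcal E_2:\qquad\mathrm{LL}(G')\le\mathrm{LL}(G)+\log(2M/\delta)\quad\text{for every }G'\in\mathcal G^d$$
*has probability at least $1-\delta/2$.*

*Proof.* The parent set of a vertex $v$ can be written as a list of $d$ vertices, padded with $v$ itself. So $\mathcal G^d$ has at most $n^{nd}$ members. Given $G'$, the fitted distribution $p_{G',\hat P}$ is determined by at most $nK$ counts, each in $\{0,\dots,N\}$. Hence the fitted distributions, over all graphs and all possible samples, form a nonrandom set $\mathcal Q$ of size at most $M$.

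For each fixed $Q$, we have $\mathbb E_P[Q(\omega)/P(\omega)]\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{Q\in\mathcal Q}Q(\omega)\le\frac{2M}\delta\,P(\omega).$$
The left side is at least $e^{\mathrm{LL}(G')}$ for every $G'$. Also $P(\omega)\le e^{\mathrm{LL}(G)}$, because $P$ factors over $G$. ∎

#### 2.5.2. The score difference

We now prove Theorem 1 on the event $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-\delta$. The rest of the argument is deterministic.

Let $AB$ be an edge of $G$. For each $S\in\mathcal S_{AB}$, apply Proposition 1 to the assignment given by (H1), with $\mu=m$ and $t=\Delta$. This is allowed because $N\ge cm\ell/\Delta^2$, and it shows that $b_{AB}\le\log2$.

In the difference of two scores (1), the boosts of pairs absent from both graphs cancel. The true edges missing from $G'$ contribute at least $-nd\log2$, and the penalties contribute at least $-\kappa nK\log N$. With $R_0=\kappa nK\log N+nd\log2$, we get
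$$S_\eta(G)-S_\eta(G')\ \ge\ \mathrm{LL}(G)-\mathrm{LL}(G')-R_0+\sum_{AB\text{ a false edge of }G'}b_{AB}.\tag{8}$$
Since $d\log(2n)+\log(2/\delta)\le\ell$, we also have
$$R_0+\log(2M/\delta)\le R.\tag{9}$$

#### 2.5.3. The competitor is $\zeta$-distant

By (3), $\Phi_{G'}(Q)$ is a signed sum of at most $2nK$ terms $\phi(Q(C))$, where each $C$ is a cell. Lemma 1(a) therefore gives $|\Phi_{G'}(\hat P)-\Phi_{G'}(P)|\le4nKu$, and likewise for $G$. By (4) and the hypotheses of part (a),
$$\mathrm{LL}(G)-\mathrm{LL}(G')\ge N(\zeta-8nKu)\ge N\zeta/2>R\ge R_0.$$
The boosts are nonnegative, so the right side of (8) is positive.

#### 2.5.4. The competitor has false edges

Let $AB$ be a false edge, and take the set $S$ given by (H2). Apply Proposition 1 to every assignment of $S$, with $\mu=\hat m$ and $t=\eta$. The hypothesis of part (b) says that $x\ge\ell+R/L$, so $b_{AB}>R/L$.

If $G'$ has at least $L$ false edges, the sum in (8) therefore exceeds $R$. By $\mathcal E_2$ and (9), the remaining terms total at least $-R$. This completes the proof of Theorem 1. ∎

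### 2.6. A refinement for binary variables

The theorem of Section 1.2 is now proved. This section serves only for comparison with the explicit thresholds in [BS15, Theorems 5(a) and 6], since the leading term of (6) carries a factor $\log(1/\eta)$ that theirs does not. We remove it with a shortened form of their covariance argument.

**Proposition 2.** *Let $r=2$, and let $p^\eta$ have uniform marginals. Then the hypothesis of Theorem 1(b) may be replaced by*
$$N\ge\frac{16c\,\hat m\,\ell}{\eta^2}\qquad\text{and}\qquad N\ge\frac{1152\,\hat m\,(\ell+R/L)}\eta.$$

*Proof.* Each entry of a binary table $q$ differs from the product of its marginals by $\pm\sigma(q)$, where $\sigma(q)=q_{00}-q_{0\cdot}q_{\cdot0}$. Pinsker's inequality, $D(q\|q')\ge\frac12\|q-q'\|_1^2$, gives $\tau(q)\ge8\sigma(q)^2$. From $\log z\le z-1$ we get
$$\eta=\sum_{i,j}p^\eta_{ij}\log(4p^\eta_{ij})\le4\sum_{i,j}(p^\eta_{ij})^2-1=16\,\sigma(p^\eta)^2.$$
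So $\tau(\hat q)\le\eta/8$ forces $|\sigma(\hat q)-\sigma(p^\eta)|\ge\sqrt\eta/8$. One of the three frequencies $\hat q_{00},\hat q_{0\cdot},\hat q_{\cdot0}$ must then be at least $\sqrt\eta/24$ from its mean. By Chernoff's bound and Pinsker's inequality, $\Pr\{|\hat p-p|\ge w\}\le2e^{-2kw^2}$. Hence $\beta_k(\eta/8)\le6e^{-k\eta/288}$.

For the assignments in (H2), the first hypothesis lets us use (7) with $\mu=\hat m$ and $t=\eta/4$. It gives $\hat\tau_s\le\eta/8$ and $k\ge N/(4\hat m)$. Each false edge therefore has
$$b_{AB}\ge\frac{N\eta}{1152\,\hat m}-\log6>\frac RL,$$
and we conclude as in Section 2.5.4. ∎

Only $L\le nd$ is relevant. Solving for $N$ as in Corollary 1 shows that, in this setting, part (b) holds beyond a threshold in
$$O\bigg(\Big(\frac m{\Delta^2}+\Big(\frac{n\hat m}{L\eta}\Big)^2\Big)\log\frac n\delta\bigg).\tag{10}$$

## 3. Discussion

### 3.1. Relation to previous literature

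The only earlier proof we know is that of [BS15], which is outlined in [BS13]. For every $\eta\in(0,\epsilon)$, the bounds (5) and (10) recover the orders of its explicit thresholds, up to constants depending on $d$ and $\kappa$. There is one qualification. Theorem 6 of [BS15] prints the term $m/\Delta^2$ without a logarithm, and its final union bound omits the failure probability of the tests at true edges. The logarithm is present in the statements of the main theorem, [BS15, Theorem 7(c)] and [BS13, Theorem 1(b)], and we keep it.

Theorem 1 also covers two extensions proposed in [BS15]. The first is to multivalued variables. The second is to reference tables whose marginals adapt to the data. Lemma 2 is a deterministic bound on $\beta_k$, uniform over all tables with mutual information $\eta$, so $p^\eta$ may be chosen separately for each $(A,B,s)$ after seeing $\omega$.

For scores without a boost, Höffgen [Höf93] and Friedman and Yakhini [FY96] bound the divergence of the learned model. Zuk, Margel and Domany [ZMD06] study the asymptotic probability of preferring a given wrong structure. Bhattacharyya, Gayen, Price and Vinodchandran [BGPV21] show that empirical conditional mutual information distinguishes $0$ from $\epsilon$ with $\tilde O(1/\epsilon)$ samples, and deduce a nearly linear bound for learning trees. Our proof does not need their finer estimates.

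### 3.2. Directions for future research

After our improvement of part (b), the only term quadratic in $n$ is $n^2/\zeta^2$. The results of [BGPV21] for trees raise the question of whether $\tilde O(n/\zeta)$ can replace it for this score. One may also ask what holds when the separating sets are the parent sets of the candidate graph. In that case the boosts of common non-edges no longer cancel in (8), and a further estimate is needed.
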